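# Optimal Management of a Water Reservoir System Can Be Uncomputable under Arbitrarily Small Inflow Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When parallel reservoirs serve a common demand and their inflows are exactly proportional, a simple balancing rule splits the total release optimally. This paper shows that no algorithm can take the place of that rule once the inflows are perturbed, however slightly. For every η > 0, we construct a single system with integer volumes, constant demand and a linear shortage cost that has optimal policies, none of which is computable. Its 18 reservoirs receive finitely supported inflows that are i.i.d. over time and proportional up to a relative error of η, with errors that are dependent across reservoirs. The result holds for every rational discount factor in [0.6, 1). With one additional reservoir that receives water only in floods, it also holds for the cycle objective, both risk-neutral and distributionally robust with a sufficiently large confidence parameter. These statements concern exact optimality and do not exclude policies of nearly optimal cost. Under Markov inflows, we construct 16 identical reservoirs with nearly identical inflows whose demand can be met forever, but not by any computable policy. Whether such a system can meet its demand forever is undecidable.

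**Key words:** Water resource management, stochastic dynamic programming, balancing rules, computability

## 1. Introduction

The operator of several reservoirs that feed one river has two decisions to make each year: how much water to release, and where to take it from. The second decision matters because water left in the wrong reservoir may later be spilled while another reservoir still has room. The New York City rule (Clark 1956) and the space rule (Bower et al. 1962) address it by matching the empty space in each reservoir to its prospective inflow. Lund and Guzman (1999) review these rules.

Caro, Glanzer and Rajaram (henceforth CGR) study this decision in a long-term model. They minimize shortage costs over a cycle that ends when all reservoirs overflow together, while an adversary distorts the inflow distribution subject to an entropy penalty. Their Proposition 7 states that, given the optimal total release, an explicit balancing rule splits it optimally. The result assumes perfectly correlated inflows. CGR identify reservoir-specific multiplicative noise as the case in which it would have to be rethought.

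One would expect a more elaborate rule to cover that case. The state is fully observed, the cost is convex, and the reservoirs interact only through the sum of their releases. We show that there is no such rule. Arbitrarily small noise can make every optimal policy uncomputable, in one fixed system and with no limit on running time. At the states where the difficulty arises, the optimal total release is known and equals the demand. Only the split cannot be computed.

Complexity results in stochastic operations models usually concern running time. Examples are Papadimitriou and Tsitsiklis (1999) for queueing networks, Dyer and Stougie (2006) for stochastic programs, and Halman et al. (2009) for inventory control. Undecidability is known for partially observed decision processes (Madani et al. 2003) and for robust decision processes with a hidden, non-rectangular transition law (Suilen and Pérez 2026). It is also known for safety games with additive moves (Le Roux et al. 2017) and for the stability of linear model predictive control (Löfberg 2026). Rabin (1957) and Nachbar and Zame (1996) exhibit games without computable winning strategies or best replies.

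These undecidability proofs write a computation into transition matrices, constraints or an opponent's strategy. A reservoir system with i.i.d. inflows offers none of these. Each storage level is a truncated running sum, the constraints are bounds, and the environment has no memory. Our main technical step is to make optimal play itself store and execute a program. The program builds on the encoding of the Post correspondence problem used for probabilistic automata, in the form given by Rote (2024). To our knowledge, no uncomputability result has been available for reservoir operation.

The contributions are as follows:

1. **Impossibility Results** (Section 3): Under i.i.d., nearly proportional inflows, optimal policies can be uncomputable. Under Markov inflows, the same is true of policies that merely avoid shortages, and the existence of such a policy is undecidable.
2. **A Game on Sixteen Registers** (Section 4): We construct a game whose rules are subset-sum equations and bounds, and which can be won only by separating two recursively inseparable sets.
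3. **Embedding in Reservoir Systems** (Section 5): We design an i.i.d. inflow distribution under which, at prescribed levels of total storage, the optimal storage vectors are exactly the winning positions of the game. A simpler construction covers Markov inflows.

Section 6 discusses the scope of the results. The proofs are in the Electronic Companion (EC).

## 2. Model Formulation

For a vector $y$, let $y(B)=\sum_{i\in B}y_i$, let $|y|$ be the sum of all coordinates, and let $\|y\|$ be the $\ell_1$ norm. Distances and Lipschitz constants refer to this norm. Inequalities, maxima, minima and positive parts of vectors are taken componentwise.

There are $N$ reservoirs with usable capacities $C=(C_1,\dots,C_N)$ and a constant demand $D$. In year $t$, the operator observes the storage $S_t\in[0,C]$, releases $x_t\in[0,S_t]$, and pays the shortage cost $(D-|x_t|)^+$. An inflow $\xi_t\ge0$ then arrives, and

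$$S_{t+1}=\min\{S_t-x_t+\xi_t,\,C\}.$$

Unless stated otherwise, the $\xi_t$ are i.i.d. and take finitely many values, called *scenarios*. Given the initial state, a *policy* assigns a feasible release to every finite inflow history.

### 2.1. Objective functions

Following CGR, a cycle ends in the first year $\tau$ in which $S_\tau-x_\tau+\xi_\tau$ strictly exceeds $C$ in every coordinate. The *cycle objective* is

$$\mathcal R\Big(\sum_{t=0}^{\tau}(D-|x_t|)^+\Big),\qquad \mathcal R(X):=\theta\log\mathbb E\big[e^{X/\theta}\big].$$

By the Donsker–Varadhan formula, this is CGR's distributionally robust cost with confidence parameter $\theta$. For $\theta=\infty$ we set $\mathcal R=\mathbb E$. The *discounted objective* is $\mathbb E\sum_{t\ge0}\rho^t(D-|x_t|)^+$. A release is *optimal* at a state if it attains the minimum in the corresponding dynamic programming equation.

### 2.2. Noise and computability

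**DEFINITION 1.** Inflows are *η-proportional* if $\xi_i=\alpha_i\Gamma(1+\varepsilon_i)$ for constants $\alpha_i>0$, a common random factor $\Gamma>0$, and random errors with $|\varepsilon_i|\le\eta$. The errors may depend on each other and on $\Gamma$.

**DEFINITION 2.** A policy is *computable* if some algorithm, given any history, returns a rational vector that differs from the policy's release by less than one unit in every coordinate.

Definition 2 is deliberately weak. It includes every policy whose releases can be calculated to arbitrary precision, in any amount of time.

## 3. Model Analysis

### 3.1. Independent inflows

The following theorem is our main result.

**THEOREM 1.** *For every $\eta>0$, there are a number $\theta_0<\infty$ and a system of 19 reservoirs with the following properties. Capacities, demand and scenarios are integer, and probabilities are rational. The inflows into reservoirs 1–18 are η-proportional. Reservoir 19 receives water in only one scenario, a flood that overflows all reservoirs. Under the cycle objective with any $\theta\in[\theta_0,\infty]$:*

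*(i) From every initial state, including the full state, the optimal cost is finite and attained, but no optimal policy is computable.*

*(ii) No algorithm, given a rational state, finds an optimal release with error less than one unit in every coordinate. This remains true on the states where every optimal release has total $D$.*

*(iii) No algorithm decides whether a given rational release is optimal at a given rational state.*

*For every rational $\rho\in[0.6,1)$, statements (i)–(iii) also hold under the discounted objective for reservoirs 1–18 alone, with scenario probabilities that depend on $\rho$.*

Part (ii) concerns the very task that the balancing rule performs for proportional inflows: splitting a known optimal total. Part (i) shows that the difficult states cannot be avoided, since every optimal policy reaches them with positive probability. Reservoir 19 serves only to ensure that cycles end with floods.

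### 3.2. Markov inflows

To model persistent wet and dry spells, let the climate follow an observed, finite, irreducible Markov chain with a given initial state. Each transition carries an inflow vector, and policies may depend on the climate history. A policy *sustains* the demand if, starting from full reservoirs, it never incurs a shortage on any history of positive probability.

**THEOREM 2.** *Fix $\eta>0$. Consider Markov systems of 16 identical reservoirs with integer volumes in which $\max_i\xi_i\le(1+\eta)\min_i\xi_i$ on every transition. Years without any inflow are allowed.*

*(i) There is such a system whose demand is sustained by some policy, but by no computable policy.*

*(ii) No algorithm decides, given such a system, whether its demand can be sustained.*

In the system of part (i), the optimal discounted cost is zero and every computable policy has positive cost. Hence no computable policy is within any finite factor of optimal. Part (ii) bears on the choice of a planning horizon.

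**COROLLARY 1.** *For the systems of Theorem 2, no algorithm computes a horizon $T$ such that the ability to avoid all shortages for $T$ years implies the ability to avoid them forever.*

## 4. A Game on Sixteen Registers

Let $I=\{1,\dots,16\}$ be a set of *registers*, divided into two *banks* $I_0$ and $I_1$ of eight registers each.

**DEFINITION 3.** A *register game* is a directed graph on nodes $1,\dots,n$, all reachable from node 1. Each node *writes* one bank, and the endpoints of an edge write different banks. Node $q$ has a rational vector $u^q\in[-1,1]^I$ and a family $\mathcal B_q$ of subsets of $I$ that contains $I_0$ and is closed under complements. These define

$$Z_q:=\{z\in[-1,1]^I:\ z(B)=0\text{ for all }B\in\mathcal B_q,\ z\le u^q\}.$$

We require $Z_1$ to be a single point $z^1$. A *position* is a pair $(q,z)$ with $z\in Z_q$. A *reply* to the edge $(q,q')$ is a position $(q',z')$ with $z'=z$ on the bank written by $q$. The *winning* positions form the largest set of positions in which every position has, for every outgoing edge, a reply in the set.

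Thus nature chooses the edges, and the operator rewrites the two banks in turn. A *play* is a sequence of replies starting at $(1,z^1)$.

The rules can be expressed through positive parts, which is how inflows act on empty space. For $t\in[-1,1]^I$, let $F_t(z):=\sum_{i}(z_i-t_i)^+$. The *tests* of node $q$ are the following pairs $(t,r)$:

- the pair $(u^q,0)$;
- for each $B\in\mathcal B_q$, the pair $(t^B,\#B)$, where $t^B$ equals $-1$ on $B$ and $+1$ elsewhere.

**LEMMA 1.** *If $z\in Z_q$, then $F_t(z)=r$ for every test of $q$. Conversely, if $z(I)\ge0$ and $F_t(z)\le r$ for every test of $q$, then $z\in Z_q$.*

Fix two disjoint, recursively enumerable sets $E_+,E_-$ of binary words that are *recursively inseparable*: no decidable set contains $E_+$ and avoids $E_-$. Such sets exist (Rogers 1967, §7.7). Their union is undecidable, since otherwise $E_+$ would be decidable.

**PROPOSITION 1.** *There are a register game in which $(1,z^1)$ is winning, a node $q^*$, a register $i^*$, and a rational $\delta>0$ with the following property. From a binary word $e$, one can compute a path from node 1 to $q^*$ and a rational play along it, ending at a position $(q^*,z^e)$ with $z^e_{i^*}=0$, such that:*

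*(a) every play along this path agrees with the computed one before $q^*$;*

*(b) if a play along the path ends at a winning position $(q^*,z)$, then $z_{i^*}\le-\delta$ when $e\in E_+$, and $z_{i^*}\ge\delta$ when $e\in E_-$;*

*(c) $(q^*,z^e)$ is winning if and only if $e\notin E_+\cup E_-$.*

Intuitively, nature spells out a word, and the operator must commit to a sign. Nature may then take any amount of time to prove that the sign was wrong.

## 5. Embedding the Game in a Reservoir System

From now on we describe states by empty space: $g=C-S$ before the release and $h=g+x$ after it. An inflow $\xi$ turns $h$ into $(h-\xi)^+$.

### 5.1. The value function when most years are dry or floods

Consider any system of the following form. A *dry* scenario $\alpha\in[0,C]$ has probability $1/2$, and $\Delta:=D-|\alpha|>0$. Finitely many *rare* scenarios have total probability at most $\lambda/8$. The remaining probability belongs to a *flood*, and costs are counted until the first flood. The dynamic programming equation is

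$$V(g)=\min_{g\le h\le C}\big\{(D-|h|+|g|)^++U(h)\big\},\qquad U(h):=\mathcal R\big(V((h-\xi)^+)\,\mathbf 1\{\text{no flood}\}\big).\tag{1}$$

Define

$$\varphi(m):=\sum_{k\ge0}2^{-k-1}\,(m+D-|C|+k\Delta)^+,$$

$$\mathcal F(g):=\big\{h:\ \max\{g,\alpha\}\le h\le C,\ \ |h|=\min\{|C|,|g|+D\}\big\}.$$

The function $\varphi$ is convex, strictly increasing and 1-Lipschitz on $\mathbb R$. It is affine between its kinks, which lie at $|C|-D-k\Delta$ for $k\ge0$. Let $\mu>0$ be its smallest slope on $[0,|C|]$.

**LEMMA 2.** *Suppose $0<\lambda<\mu/4$ and $e^{4D/\theta}\le1+\lambda/8$.*

*(a) The optimal cost $V$ takes values in $[0,4D]$ and solves (1). A policy is optimal if and only if it chooses a minimizer in (1) after every history.*

*(b) The function $g\mapsto V(g)-\varphi(|g|)$ is λ-Lipschitz.*

*(c) The minimizers in (1) are the minimizers of $U$ over $\mathcal F(g)$, and*

$$V(g)=(|g|+D-|C|)^++\min_{\mathcal F(g)}U.$$

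*In particular, $V(g)$ depends only on $|g|$ and $\max\{g,\alpha\}$.*

Part (b) lets us shape $U$ through the rare scenarios. Part (c) provides exact ties between different states. We need exact ties because the reason to prefer one split may lie arbitrarily far in the future.

### 5.2. Construction of the i.i.d. system

Fix a register game in which $(1,z^1)$ is winning. Sixteen small reservoirs will hold the registers. Two large ones, numbered 17 and 18, will hold most of the water. The total storage will indicate the current node.

**Addresses.** Add an auxiliary node 0 with the single edge $(0,1)$. Give node $q\in\{0,\dots,n\}$ the address $\nu_q:=3^q-1$. Consider all numbers

$$\nu_p-\nu_q+\nu_{q'},\qquad 1\le p\le n,\quad (q,q')\text{ an edge},\quad q\ne p.\tag{2}$$

None is the address of a node $k\le n$, because $3^p+3^{q'}=3^q+3^k$ would force $q\in\{p,q'\}$. For each distinct positive number in (2), add an *idle* node with that address. An idle node has no edges, $\mathcal B_q=\{I_0,I_1\}$ and $u^q=0$, so that $Z_q=\{0\}$. Number the idle nodes $n+1,\dots,Q$, and let $\bar\nu$ be the largest address.

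**Capacities and demand.** Choose an integer $K\ge\max\{4,1/\eta\}$ and set

$$w=12QK,\qquad M=(K-1)w,\qquad G=16w,\qquad \Delta=16G\bar\nu,\qquad W=K\Delta.$$

Let $\alpha_i=w$ for the registers and $\alpha_{17}=\alpha_{18}=W$. Let $C=K\alpha$ and $D=|\alpha|+\Delta$. Since $|C|-D\ge3\Delta$, we can fix a kink $m_0\in[2\Delta,3\Delta]$ of $\varphi$.

**Targets.** Node $q$ corresponds to the total empty space $\ell_q:=|C|-4G\nu_q$. For $1\le q\le Q$, define a baseline $\bar h^q$ as follows:

- At a game node, registers in the written bank have the *high* value $Kw-6Q+3q$. The other registers have the *low* value $M+3q$.
- At an idle node, all registers have the high value.
- Set $\bar h^q_{17}=KW-2G\nu_q$, and determine $\bar h^q_{18}$ by $|\bar h^q|=\ell_q$.

Extending register vectors by zeros, let

$$X_q:=\{h\in[0,C]:|h|=\ell_q\},\qquad T_q:=\bar h^q+Z_q\subseteq X_q.$$

**Scenarios.** The dry scenario is $\alpha$, and the flood is $(K+1)\alpha$. There are three kinds of rare scenarios.

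- A *move* $\xi^{qq'}$ for each edge $(q,q')$. Every register receives $w-6Q+3(q-q')$, except that it receives $w$ for the edge $(0,1)$. The large reservoirs receive equal amounts, chosen so that $|\xi^{qq'}|=D+\ell_q-\ell_{q'}$.
- A *gauge* for each $q\in\{1,\dots,Q\}$ and each set $J$ among $\{17\}$, $\{17\}\cup I_0$, $\{17\}\cup I_1$ and their complements in $\{1,\dots,18\}$. Each reservoir $i\notin J$ receives $C_i$, and each register in $J$ receives $M$. The large reservoir in $J$ receives the amount that makes $\xi(J)=\bar h^q(J)-m_0$.
- An *audit* for each $q\in\{1,\dots,Q\}$ and each test $(t,r)$ of $q$. Register $i$ receives $\bar h^q_i+t_i$, reservoir 17 receives $\bar h^q_{17}+r-m_0$, and reservoir 18 receives $C_{18}$.

Moves change the node, gauges fix the total of each bank, and audits enforce the rules of the game. Because inflows are i.i.d., every scenario can also occur at nodes for which it is not intended. The addresses and baselines make such occurrences harmless.

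Give moves and gauges weight 1, and give audits weight $\epsilon$. Let $\Omega$ be the total weight, and let $P(h)$ be the weighted sum of $\varphi(|(h-\xi)^+|)$ over the rare scenarios.

**LEMMA 3.** *The inflows are η-proportional. Moreover, there are a rational $\epsilon>0$ and a $\gamma>0$ such that, for every $p\in\{1,\dots,Q\}$, the set of minimizers of $P$ on $X_p$ is $T_p$, and*

$$P(h)\ge\min_{X_p}P+\gamma\operatorname{dist}(h,T_p)\qquad\text{for all }h\in X_p.$$

**Probabilities.** Choose any positive $\lambda<\min\{\mu/4,\gamma/(2\Omega)\}$ and a rational $\beta>0$ with $\beta\Omega\le\lambda/8$. Each rare scenario has probability $\beta$ times its weight. Choose $\theta_0$ with $e^{4D/\theta_0}\le1+\lambda/8$.

**PROPOSITION 2.** *Let $\theta\in[\theta_0,\infty]$. For every game node $q$, the minimizers of $U$ on $X_q$ are exactly the points $\bar h^q+z$ with $(q,z)$ winning.*

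*If the move $\xi^{qq'}$ occurs at such a point, the optimal next post-release states are exactly the points $\bar h^{q'}+z'$ with $(q',z')$ a winning reply. If $\xi^{01}$ occurs when all reservoirs are empty, the only optimal next post-release state is $\bar h^1+z^1$.*

An optimal operator therefore plays the game, and wins it, whenever the inflows happen to follow a path of the graph.

### 5.3. Construction of the Markov system

With a Markov climate, the chain itself can record the node. Fix any register game and an integer $M\ge2$ with $(M+2)/(M-1)\le1+\eta$. Take one reservoir of capacity $M+2$ for each register, and let $D=16$. In this subsection, $\bar h^q$ equals $M+1$ on the bank written by $q$ and $M$ on the other bank.

The chain has the following transitions, chosen uniformly at each state.

- From the initial state, a path of $M$ transitions leads to node 1. The first brings $1/2$ to each reservoir, and the others bring nothing.
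- Each edge of the game is a transition that brings 1 to each reservoir.
- For each test $(t,r)$ of $q$, a transition from $q$ with inflow $\bar h^q+t$ starts a drought comprising $M+2$ releases. After the first release, each reservoir receives $r/16$. Nothing else arrives until after the last release, when an inflow of $M+2$ to each reservoir returns the chain to its initial state.

**PROPOSITION 3.** *The demand can be sustained if and only if $(1,z^1)$ is winning. Under a sustaining policy, every post-release state at a node $q$ has the form $\bar h^q+z$ with $(q,z)$ winning, and consecutive positions along game edges are replies.*

## 6. Conclusion

The balancing rule for proportional inflows has no exact algorithmic extension to nearly proportional inflows with arbitrary dependence. This obstacle differs from the curse of dimensionality, since it arises with a fixed number of reservoirs and persists under unlimited computing time. With Markov inflows, even the question of whether a demand is sustainable has no general algorithmic answer, and no computable planning horizon settles it.

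The results have clear limits. The systems are worst-case constructions with very large parameters and do not describe any actual basin. Theorem 1 does not exclude small cost gaps: value iteration for (1) converges geometrically, so the optimal cost can be approximated. The proofs also use finitely supported inflows and errors that are dependent across reservoirs, whereas CGR assume a continuous inflow density. We leave open whether uncomputability persists under a density or under mutually independent errors, and how few reservoirs suffice.

## References

Bower, B. T., M. M. Hufschmidt, W. W. Reedy. 1962. Operating procedures: Their role in the design of water-resource systems by simulation analyses. In A. Maass et al., *Design of Water-Resource Systems*. Harvard University Press.

Caro, F., M. Glanzer, K. Rajaram. Sustainable management of a water reservoir system facing climate uncertainty. Manuscript.

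Clark, E. J. 1956. Impounding reservoirs. *Journal of the American Water Works Association* **48**(4).

Dyer, M., L. Stougie. 2006. Computational complexity of stochastic programming problems. *Mathematical Programming* **106** 423–432.

Halman, N., D. Klabjan, M. Mostagir, J. Orlin, D. Simchi-Levi. 2009. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* **34**(3) 674–685.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49** 263–265.

Hopcroft, J. E., J. D. Ullman. 1979. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley.

Le Roux, S., A. Pauly, J.-F. Raskin. 2017. Minkowski games. *Proceedings of STACS 2017*.

Löfberg, J. 2026. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.

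Lund, J. R., J. Guzman. 1999. Derived operating rules for reservoirs in series or in parallel. *Journal of Water Resources Planning and Management* **125**(3) 143–153.

Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

Nachbar, J. H., W. R. Zame. 1996. Non-computable strategies and discounted repeated games. *Economic Theory* **8** 103–122.

Papadimitriou, C. H., J. N. Tsitsiklis. 1999. The complexity of optimal queuing network control. *Mathematics of Operations Research* **24**(2) 293–305.

Rabin, M. O. 1957. Effective computability of winning strategies. In *Contributions to the Theory of Games III*. Princeton University Press.

Rogers, H. 1967. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Rote, G. 2024. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198.

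Suilen, M., G. A. Pérez. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

## EC.1. Supplemental material

We use two published results.

**Post correspondence** (Hopcroft and Ullman 1979, §8.5, the reduction to the modified Post problem, applied to Turing machines accepting $E_+$ and $E_-$). There are a finite alphabet containing $0,1,\#,\vdash$ and finite lists $L_+,L_-$ of pairs of words with the following property. For $\sigma\in\{+,-\}$, a binary word $e$ belongs to $E_\sigma$ if and only if the pair $(\#,\ \#{\vdash}e\#)$ can be turned into two equal words by repeatedly appending pairs from $L_\sigma$. Here $\vdash$ denotes the machines' initial state.

**Error bound** (Hoffman 1952). If $f$ is a maximum of finitely many affine functions and $X$ is a nonempty polytope, then there is $\gamma>0$ such that $f(h)\ge\min_Xf+\gamma\operatorname{dist}(h,\arg\min_Xf)$ on $X$.

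We also need a factorization. Let $\mathbb D=\mathbb Z[1/2]$ denote the dyadic rationals.

**LEMMA EC.1.** *Every matrix in $GL_7(\mathbb D)$ is a product of nonsingular 0–1 matrices and their inverses.*

*Proof.* The group generated by these matrices contains the permutation matrices and the matrices obtained by adding one off-diagonal 1 to the identity. Hence it contains $GL_7(\mathbb Z)$. It also contains the matrix with a $3\times3$ block of rows $011,101,110$ and the identity elsewhere. That matrix has determinant 2, so by its Smith normal form the group contains $\operatorname{diag}(1,\dots,1,2)$, and therefore every diagonal matrix of powers of two.

A matrix in $GL_7(\mathbb D)$, multiplied by a suitable power of two, is an integer matrix with determinant $\pm2^k$. Its Smith normal form completes the proof. □

## EC.2. Proofs

### Proof of Lemma 1

We have

$$F_{t^B}(z)-\#B\ge z(B),\tag{EC.1}$$

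with equality exactly when $z\ge-1$ on $B$ and $z\le1$ off $B$. Also, $F_{u^q}(z)=0$ exactly when $z\le u^q$. This proves the first claim.

For the converse, (EC.1) gives $z(B)\le0$ and $z(I\setminus B)\le0$ for each $B\in\mathcal B_q$. Since $z(I)\ge0$, both sums vanish, and (EC.1) is tight for both sets. Hence $z\in[-1,1]^I$. The remaining test gives $z\le u^q$. □

### Proof of Proposition 1

*Step 1: Linear maps.* A vector $y\in\mathbb R^7$ is stored in bank $I_0$ as $(y,-|y|)$ and in bank $I_1$ as $(-y,|y|)$. At a node, call the vector in the written bank the output $y'$, and the other one the input $y$. In a reply, the new input equals the previous output.

Because the banks use opposite signs, any equation $y(A)=y'(A')$ has the form $z(B)=0$. A node can therefore impose $y'=Hy$ or $y=Hy'$ for any nonsingular 0–1 matrix $H$. By Lemma EC.1, a path of nodes can force the application of any given matrix in $GL_7(\mathbb D)$. Unless specified otherwise, $u^q$ is the all-ones vector.

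*Step 2: Words.* This step adapts the encoding in Rote (2024, §2). Let $b$ be a power of two, large enough to identify the letters with distinct digits in $\{1,\dots,b-2\}$. Write $0.\mathsf u$ for the base-$b$ fraction with digit string $\mathsf u$. For words $\mathsf u,\mathsf v$ and a real number $s$, put

$$a_0=0.\mathsf u-0.\mathsf v,\qquad a_1=b^{-\operatorname{len}(\mathsf u)},\qquad a_2=b^{-\operatorname{len}(\mathsf v)},$$

$$Y(\mathsf u,\mathsf v;s)=\delta b^2\,\big(a_0^2,\ a_0a_1,\ a_0a_2,\ a_1a_2,\ a_2^2,\ a_1^2,\ sa_1^2\big).$$

Appending a fixed pair $(\mathsf u',\mathsf v')$ adds $(0.\mathsf u')a_1-(0.\mathsf v')a_2$ to $a_0$ and multiplies $a_1,a_2$ by powers of two. This is a matrix in $GL_3(\mathbb D)$. It induces an invertible map over $\mathbb D$ on the six quadratic monomials and multiplies $sa_1^2$ by a power of two. Thus it acts on $Y$ through a matrix in $GL_7(\mathbb D)$.

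If $\mathsf u\ne\mathsf v$, then $a_0^2\ge a_1^2/b^2$. To see this, pad both words with zeros and let $j$ be the first position where they differ. If $j\le\operatorname{len}(\mathsf u)$, the fractions differ by at least

$$b^{-j}-(b-2)\sum_{k>j}b^{-k}=\frac{b^{-j}}{b-1}\ge \frac{a_1}{b}.$$

Otherwise $\mathsf u$ is a proper prefix of $\mathsf v$, and they again differ by at least $a_1/b$.

For $\sigma=\pm$, let $A_\sigma\in GL_7(\mathbb Z)$ replace $y_7$ by $\sigma y_7+y_6-2b^2y_1$. Then

$$(A_\sigma Y)_7=\delta b^2\big[(\sigma s+1)a_1^2-2b^2a_0^2\big].\tag{EC.2}$$

If $\mathsf u\ne\mathsf v$ and $s\in[-1,1]$, this is nonpositive. If $\mathsf u=\mathsf v$, it is nonpositive exactly when $\sigma s\le-1$.

*Step 3: The graph.* Let $i^*$ be the seventh register of $I_0$. The graph has three *hubs*, which are nodes imposing $y'=y$.

- Let $z^1$ store $Y(\#,\#{\vdash};0)$ in both banks. Node 1 has $u^1=z^1$ and $\mathcal B_1=\{I_0,I_1\}$, so $Z_1=\{z^1\}$. An identity path leads from node 1 to the first hub.
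- Two closed paths at the first hub append 0 and 1, respectively, to the second word.
- Another path from this hub appends $\#$ to the second word and then enters $q^*$. Node $q^*$ imposes $y'_j=y_j$ for $j\le6$ and leaves $y_7'$ free.
- For each $\sigma$, an identity path leads from $q^*$ to a hub $\sigma$. This hub has one closed path for each pair in $L_\sigma$, which appends that pair.
- A final path from hub $\sigma$ applies $A_\sigma$. Its last node has no outgoing edges and has $u_{i^*}=0$.

Pad the paths with identity nodes so that node 1, the hubs, $q^*$ and the two last nodes all write $I_0$.

Suppose $s\in[-1,1]$. Every vector produced along these paths is then the image of some $Y$, with $\|Y\|\le7\delta b^2$, under one of finitely many matrices. Choose a rational $\delta>0$ so small that all these vectors have norm at most 1. Their stored versions lie in $[-1,1]^I$.

*Step 4: Winning positions.* Given $e$, follow the path that spells $e$ and enters $q^*$. All replies before $q^*$ are forced and computable, which gives (a). At $q^*$, the output is $Y(\#,\#{\vdash}e\#;s)$ for some $s$. Since $a_1=1/b$ there, $z_{i^*}=\delta s$. Let $z^e$ correspond to $s=0$.

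All later replies are forced. If $e\in E_\sigma$, nature can produce two equal words and then take the final path from hub $\sigma$. By (EC.2), winning then requires $\sigma s\le-1$, which gives (b).

Conversely, choose $s=-1$ if $e\in E_+$, $s=1$ if $e\in E_-$, and $s=0$ otherwise. By (EC.2) and the choice of $\delta$, every later forced reply is a position. Thus all positions reached under these choices, including $(1,z^1)$, are winning. Together with (b), this proves (c). □

### Proof of Lemma 2

Let $p_\xi$ be the probability of scenario $\xi$. On random variables with values in $[0,4D]$, the partial derivative of $\mathcal R$ with respect to the value at $\xi$ lies between $p_\xi e^{-4D/\theta}$ and $p_\xi e^{4D/\theta}$. By the mean value theorem, any two such variables satisfy

$$\mathcal R(X)-\mathcal R(X')=\sum_\xi\pi_\xi(X_\xi-X'_\xi),\qquad |\pi_\xi-p_\xi|\le\tfrac{\lambda}{8}p_\xi.\tag{EC.3}$$

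Since $\lambda<1/4$, the non-flood weights sum to at most $3/4$.

*Part (a).* Let $\mathcal Tf$ and $U_f$ be the right-hand sides in (1) with $f$ in place of $V$. By (EC.3), $\mathcal T$ maps the continuous functions $[0,C]\to[0,4D]$ into themselves and is a $3/4$-contraction in the supremum norm. Let $V$ be its fixed point.

The iterate $\mathcal T^k0$ is the optimal $k$-year cost, so every policy costs at least $V$. A policy that always chooses minimizers has $k$-year cost at most $V$, by induction and $V\ge0$. By monotone convergence, it costs exactly $V$.

If a policy chooses a non-minimizer after some history, its continuation cost there exceeds $V$. That history has positive probability, and $\mathcal R$ is strictly increasing in each scenario's value. Hence the policy is not optimal.

*Parts (b) and (c).* Let $\mathcal V$ consist of the functions $f:[0,C]\to[0,4D]$ for which $f-\varphi(|\cdot|)$ is $\lambda$-Lipschitz. This class is closed. It contains $\varphi(|\cdot|)$ because $\varphi(|C|)=D+\Delta\le2D$. We show that $\mathcal T$ preserves it.

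Fix $f\in\mathcal V$, which is 2-Lipschitz, and write

$$U_f(h)=\tfrac12\varphi(|(h-\alpha)^+|)+\chi(h).$$

By (EC.3), the Lipschitz constant of $\chi$ is at most

$$\tfrac{\lambda}{16}+\tfrac12\big(1+\tfrac\lambda8\big)\lambda+2\big(1+\tfrac\lambda8\big)\tfrac\lambda8\le\lambda.$$

In particular, $U_f$ has Lipschitz constant less than 1.

Let $h$ be a minimizer for $\mathcal Tf(g)$, and put $L=\min\{|C|,|g|+D\}$. If $|h|<L$, a slightly larger release would save more shortage cost than it adds to $U_f$. Hence $|h|\ge L$.

Put $a=|\max\{h,\alpha\}|-L\ge0$. We have $a=0$ exactly when $h\in\mathcal F(g)$. Since $|\max\{g,\alpha\}|\le L$, we can lower $\max\{h,\alpha\}$ by a total of $a$ to obtain some $\tilde h\in\mathcal F(g)$. This point has the same shortage cost as $h$, and

$$\|h-\tilde h\|\le2a,\qquad |(h-\alpha)^+|-|(\tilde h-\alpha)^+|=a.$$

Thus $U_f(h)-U_f(\tilde h)\ge(\mu/2-2\lambda)a$, which forces $a=0$. All minimizers therefore lie in $\mathcal F(g)$.

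The series defining $\varphi$ satisfies

$$\varphi(m)=(m+D-|C|)^++\tfrac12\varphi\big(\min\{|C|,m+D\}-|\alpha|\big),$$

as one checks separately for $m+D\le|C|$ and $m+D\ge|C|$. Consequently,

$$\mathcal Tf(g)=\varphi(|g|)+\min_{\mathcal F(g)}\chi.$$

Let $g\le g'$. From $h\in\mathcal F(g)$, we reach $\mathcal F(g')$ by passing to $\max\{h,g'\}$ and raising coordinates until the required total is reached. From $h'\in\mathcal F(g')$, we reach $\mathcal F(g)$ by lowering coordinates. In both cases the distance moved is the difference of the required totals, which is at most $\|g'-g\|$.

Changing one coordinate at a time now shows that $\min_{\mathcal F(g)}\chi$ is $\lambda$-Lipschitz in $g$. Hence $\mathcal Tf\in\mathcal V$, and so $V\in\mathcal V$. This is (b), and the argument above with $f=V$ gives (c). □

### Proof of Lemma 3

The definitions give the following ranges. They use $w\ge12Q$, $G\le\Delta/16$, $2G\bar\nu=\Delta/8$ and $2\Delta\le m_0\le3\Delta$.

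| Vector | Each register | Each large reservoir |
|---|---|---|
| Point of some $T_q$ | $[M+2,\ Kw-3Q+1]$ | $[KW-\Delta/8,\ KW]$ |
| Move | $[w-9Q,\ w]$ | $[W,\ W+\Delta]$ |
| Gauge or audit | $[M,\ Kw]$ | $KW$, or in $[KW-4\Delta,\ KW-\Delta]$ |

**Table EC.1** Ranges of targets and rare scenarios. In the last row, the interval applies to the large reservoir in $J$ for a gauge, and to reservoir 17 for an audit.

Take $\Gamma=1$ for dry years and moves, $\Gamma=K$ for gauges and audits, and $\Gamma=K+1$ for the flood. By the table, all relative errors are at most $1/K\le\eta$.

Write $P=P_1+\epsilon P_2$, where $P_2$ collects the audits. Fix $p$. Let $H_p$ consist of the $h\in X_p$ that agree with $\bar h^p$ on both large reservoirs and in both bank totals.

*Step 1: $T_p\subseteq\arg\min_{X_p}P_1\subseteq H_p$.* For a move, $|(h-\xi)^+|\ge\ell_p-|\xi|$ on $X_p$. Equality holds on $T_p$, where $h\ge\xi$ by the table.

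For the gauge $(q,J)$, put $y_J=h(J)-\bar h^q(J)$. Then $|(h-\xi)^+|\ge m_0+y_J$, with equality on $T_p$. On $X_p$ we have $y_J+y_{J^c}=\ell_p-\ell_q$. By convexity, the gauges $(q,J)$ and $(q,J^c)$ together contribute at least

$$\varphi(m_0+y_J)+\varphi(m_0+y_{J^c})\ \ge\ 2\varphi\big(m_0+\tfrac12(\ell_p-\ell_q)\big).\tag{EC.4}$$

Suppose $q\ne p$ and $h\in T_p$. Both $y_J$ and $y_{J^c}$ lie within $G$ of $2G(\nu_q-\nu_p)$. They therefore have the same sign and absolute value at most $\Delta$. Both arguments lie in one affine piece of $\varphi$, so (EC.4) is tight.

If $q=p$, the kink at $m_0$ makes (EC.4) tight exactly when $y_J=0$. Thus all the lower bounds are attained on $T_p$, and attaining them all forces $h\in H_p$.

*Step 2: $\arg\min_{H_p}P_2=T_p$.* Write $h=\bar h^p+z\in H_p$, so that $z(I_0)=z(I_1)=0$. For the audit $(q,t,r)$,

$$|(h-\xi)^+|=m_0+\bar h^p_{17}-\bar h^q_{17}-r+\sum_{i\in I}(z_i+\bar h^p_i-\bar h^q_i-t_i)^+.\tag{EC.5}$$

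Suppose $q\ne p$. On each bank $I_k$, the difference $d=\bar h^p_i-\bar h^q_i$ is constant and has absolute value at least 3. If $d\le-3$, the bank contributes at least 0 to the sum. If $d\ge3$, it contributes at least $8d-t(I_k)$. Both bounds are attained whenever $z\in[-1,1]^I$. Hence (EC.5) is constant on $T_p$ and attains its minimum over $H_p$ there.

For $q=p$, (EC.5) equals $m_0+F_t(z)-r$. The test $(u^p,0)$ contributes at least $\varphi(m_0)$ to $P_2$. By (EC.1), the tests for $B$ and its complement together contribute at least

$$\varphi(m_0+z(B))+\varphi(m_0-z(B))\ge2\varphi(m_0).$$

Since $\varphi$ is strictly increasing with a kink at $m_0$, all these bounds are attained exactly when $F_t(z)=r$ for every test. By Lemma 1, this means $z\in Z_p$.

*Step 3: Combining the two.* The functions $P_1$ and $P_2$ are convex and piecewise linear on $X_p$. By the error bound, $P_1$ grows at some rate $\gamma_1>0$ with the distance from its set of minimizers. Choose a rational $\epsilon>0$ so that $\epsilon P_2$ has Lipschitz constant less than $\gamma_1$.

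Every minimizer of $P$ on $X_p$ then minimizes $P_1$, since otherwise moving to the nearest minimizer of $P_1$ would decrease $P$. Steps 1 and 2 give $\arg\min_{X_p}P=T_p$, and the error bound for $P$ supplies $\gamma$. There are finitely many $p$, so common constants can be chosen. □

### Proof of Proposition 2

*Step 1: For every $p\in\{1,\dots,Q\}$, all minimizers of $U$ on $X_p$ lie in $T_p$.* Let $h\in X_p\setminus T_p$, let $h^\circ$ be a nearest point of $T_p$, and put $d=\|h-h^\circ\|$. Expand $U(h)-U(h^\circ)$ by (EC.3).

The dry term is nonnegative. Indeed,

$$|(h-\alpha)^+|\ge|h^\circ-\alpha|=\ell_p-|\alpha|>|C|-D,$$

and Lemma 2(c) gives $V(g)=|g|+D-|C|+U(C)$ whenever $|g|\ge|C|-D$.

For a rare scenario, let $d_\xi=\varphi(|(h-\xi)^+|)-\varphi(|(h^\circ-\xi)^+|)$, which lies in $[-d,d]$. By Lemma 2(b), its term is at least $\pi_\xi(d_\xi-\lambda d)\ge p_\xi(d_\xi-2\lambda d)$. Summing and using Lemma 3 yields

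$$U(h)-U(h^\circ)\ge\beta(\gamma-2\lambda\Omega)\,d>0.$$

In particular, at an idle node $k$, the unique minimizer is $\bar h^k$.

*Step 2: Effects of scenarios on a target.* Let $p$ be a game node and $h=\bar h^p+z\in T_p$. We show that $V((h-\xi)^+)$ does not depend on $z$, unless $\xi$ is a move along an edge leaving $p$.

For the dry scenario, this follows from the formula in Step 1.

For a gauge or audit, the proof of Lemma 3 shows that $|(h-\xi)^+|$ is constant on $T_p$. The two large coordinates are also constant. Each register coordinate is at most $Kw-M=w=\alpha_i$. Hence $\max\{(h-\xi)^+,\alpha\}$ is constant, and Lemma 2(c) applies.

For a move $\xi^{qq'}$, the next state is $g=h-\xi^{qq'}\ge0$, and

$$|g|+D=|C|-4G(\nu_p-\nu_q+\nu_{q'}).$$

By Table EC.1, the large coordinates of $g$ are at most $KW-W$, which is below their values in any target. Its register coordinates are at most $M+6Q+1$, which is at most any high baseline minus 1. Moreover, every target point is at least $\alpha$. There are three cases.

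- If $q\ne p$ and the number (2) is nonpositive, then $\mathcal F(g)=\{C\}$ and $V(g)$ is constant.
- If $q\ne p$ and (2) is the address of an idle node $k$, then $\bar h^k\in\mathcal F(g)\subseteq X_k$. Hence $V(g)=U(\bar h^k)$ is constant.
- If $q=p$, then $\mathcal F(g)\subseteq X_{q'}$, and $g=\bar h^{q'}+z$ on the bank written by $p$. For $z'\in Z_{q'}$, the point $\bar h^{q'}+z'$ lies in $\mathcal F(g)$ exactly when $z'\ge z$ on this bank.

In the last case both vectors sum to zero on that bank, so

$$\bar h^{q'}+z'\in\mathcal F(g)\iff(q',z')\text{ is a reply to }(p,z).\tag{EC.6}$$

*Step 3: Winning positions are minimizers.* Let $U_q^*=\min_{X_q}U$. By Step 2, for a game node $q$ and $h\in T_q$,

$$U(h)=\Phi_q\Big(\big(V(h-\xi^{qq'})\big)_{q'}\Big),$$

where $q'$ ranges over the successors of $q$. The function $\Phi_q$ is $\mathcal R$ with the values of all other scenarios held fixed. It is strictly increasing in each argument, and by (EC.3) its partial derivatives sum to at most $1/2$. At a node without successors, it is a constant.

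Put $\underline U_q=\Phi_q((U^*_{q'})_{q'})$. Since $V(h-\xi^{qq'})\ge U^*_{q'}$, Step 1 gives $U_q^*\ge\underline U_q$. Define

$$\kappa=\sup\{U(\bar h^q+z)-\underline U_q:\ (q,z)\text{ winning}\}\in[0,\infty).$$

Let $(q,z)$ be winning, and let $(q',z')$ be a winning reply. By (EC.6),

$$0\le V(\bar h^q+z-\xi^{qq'})-U^*_{q'}\le U(\bar h^{q'}+z')-\underline U_{q'}\le\kappa.$$

Applying $\Phi_q$ gives $\kappa\le\kappa/2$, so $\kappa=0$. Every game node has a winning position, because it is reachable from the winning position $(1,z^1)$. Therefore $U^*_q=\underline U_q$, and every winning position is a minimizer.

*Step 4: Minimizers are winning.* Let $h$ minimize $U$ on $X_q$. By Step 1, $h\in T_q$. Since $U(h)=\underline U_q$ and $\Phi_q$ is strictly increasing, $V(h-\xi^{qq'})=U^*_{q'}$ for every successor $q'$. Hence $\mathcal F(h-\xi^{qq'})$ contains a minimizer of $U$ on $X_{q'}$. By Step 1 and (EC.6), that minimizer is a reply. The positions given by minimizers thus have replies among themselves to every edge, so they are winning.

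The claim about optimal decisions after $\xi^{qq'}$ now follows from Lemma 2(c) and (EC.6), since a winning reply exists.

Finally, $g=C-\xi^{01}$ satisfies $|g|+D=\ell_1$. Its register coordinates equal $M$, and its large coordinates are at most $KW-W$. Thus $\mathcal F(g)$ contains $\bar h^1+z^1$, the unique minimizer of $U$ on $X_1$. □

### Proof of Theorem 1

Apply Section 5.2 to the game of Proposition 1. Add reservoir 19 with capacity 1, inflow 2 in the flood, and inflow 0 otherwise. Cycles then end exactly at floods. Take $\lambda$ small enough that Lemma 2 also applies to this enlarged system, with $\alpha_{19}=0$. It shows that the optimal cost is finite and attained.

Fix any initial state and any optimal policy. By Lemma 2(c), each dry year increases the post-release empty space by $\Delta$, until all reservoirs are empty. After $\lceil|C|/\Delta\rceil$ dry years and the following release, the system is therefore empty. Reservoir 19 stays empty for the rest of the cycle, so Proposition 2 applies from then on.

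Given a word $e$, extend this history by $\xi^{01}$ and then by the moves along the path of Proposition 1. By Propositions 1(a) and 2, the resulting pre-release state is a rational vector $g^e$ that can be computed from $e$. The optimal releases at $g^e$ are exactly the vectors $\bar h^{q^*}+z-g^e$ with $(q^*,z)$ a winning reply. All of them have total $D$.

Let $x^e=\bar h^{q^*}+z^e-g^e$, which is also computable. By Proposition 1(b), every optimal release $x$ at $g^e$ satisfies

$$x_{i^*}\le x^e_{i^*}-\delta\ \text{ if }e\in E_+,\qquad x_{i^*}\ge x^e_{i^*}+\delta\ \text{ if }e\in E_-.\tag{EC.7}$$

Multiply all volumes, and $\theta_0$, by an integer that clears the denominators of the data and makes $\delta\ge1$. This scales the optimal releases by the same factor.

Suppose an algorithm computed an optimal policy as in (i), or optimal releases as in (ii). The words $e$ for which its output in coordinate $i^*$ is below $x^e_{i^*}$ would form a decidable set. By (EC.7), this set would contain $E_+$ and avoid $E_-$, a contradiction. For (iii), Proposition 1(c) shows that $x^e$ is optimal exactly when $e\notin E_+\cup E_-$, which is undecidable.

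For the discounted objective, omit reservoir 19 and let $V$ solve (1) with $\theta=\infty$. Give each non-flood scenario the probability $p_\xi/\rho$. These sum to less than 1, because $\sum p_\xi\le17/32<\rho$. Give the remaining probability $p'$ to the flood, which leads to $g=0$. Substitution shows that

$$V+\frac{\rho\,p'\,V(0)}{1-\rho}$$

solves the discounted dynamic programming equation, with the same minimizers as in (1). The argument above applies unchanged. □

### Proof of Proposition 3

*Sustaining policies win.* Consider a sustaining policy, and let $h=\bar h^q+z$ be a post-release state at node $q$. Every release is at least 16. The water balance since the last visit to the initial state therefore gives $|h|\ge16M+8$, that is, $z(I)\ge0$.

The transition for a test $(t,r)$ leaves total empty space $F_t(z)$. The ensuing drought requires $16(M+2)$ units, and at most $16(M+2)-F_t(z)+r$ are available. Hence $F_t(z)\le r$ for every test, and Lemma 1 gives $z\in Z_q$.

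Along a game edge, the next post-release state is at least $h-1$ in every coordinate. This gives $z'\ge z$ on the bank written by $q$, and equality follows from the zero sums. The positions visited by the policy thus have replies among themselves to every edge, so they are winning. In particular, $(1,z^1)$ is winning.

*Winning sustains the demand.* Suppose $(1,z^1)$ is winning. At the initial state, release 1 from each reservoir. After the first inflow, each has empty space $1/2$. Distribute the next $M$ releases so as to reach $\bar h^1+z^1$. This is possible because its coordinates lie in $[1,M+2]$ and sum to $16M+8$.

Along a game edge, move to a winning reply. The retained bank needs no release. In the other bank, the empty space rises from at most $M$ to at least $M$ in each reservoir. The total release is 16.

After a test transition, the total empty space is $r$ by Lemma 1, and each coordinate is at most 2. Release 1 from each reservoir. The inflow $r/16\le1$ is then stored in full, leaving exactly enough water for the remaining $M+1$ releases. The system is then refilled, and the procedure repeats. □

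### Proof of Theorem 2

In Section 5.3, each inflow vector either has equal coordinates or has all coordinates in $[M-1,M+2]$. The required ratio bound follows. The chain is irreducible, because every node is reachable from node 1 and has a test leading back to the initial state.

For (i), use the game of Proposition 1. By Proposition 3, the demand can be sustained. Given $e$, consider the history that leads to node 1 and then follows the path for $e$. Under any sustaining policy, the pre-release state $g^e$ at $q^*$ is forced and computable, and the release there produces a winning reply. Thus (EC.7) holds with $x^e=\bar h^{q^*}+z^e-g^e$. After scaling the volumes as in the proof of Theorem 1, a computable sustaining policy would separate $E_+$ from $E_-$.

For (ii), given $e$, keep only the nodes reachable from $q^*$. Make $q^*$ the starting node and replace its upper bound by $z^e$, so that $z^e$ is its only position. No remaining edge enters $q^*$. By Propositions 1(c) and 3, the resulting system, scaled to integer volumes, can sustain its demand exactly when $e\notin E_+\cup E_-$. This is undecidable. □

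### Proof of Corollary 1

Avoiding all shortages for $T$ years is the feasibility problem of a finite rational linear program on the scenario tree. Its constraints are

$$0\le x_t\le S_t,\qquad |x_t|\ge D,\qquad S_{t+1}\le C,\qquad S_{t+1}\le S_t-x_t+\xi_t,$$

with $S_0=C$. The inequalities for $S_{t+1}$ suffice because the true storage under the same releases is at least as large. A computable horizon with the stated property would therefore decide whether the demand can be sustained, contradicting Theorem 2(ii). □
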